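# A Logarithmic Threshold for Compositional Bounds on Random and Malicious Failures in Multi-Hop Networked Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The packet failure ratio of a network with random and malicious links can be bounded by assigning one or two numbers to each subnetwork and combining them along series and parallel connections. We study what is gained by assigning $d$ numbers that depend continuously on the link failure probabilities. Consider series–parallel networks with at most $n$ links, where $n$ is large. Every fixed scheme confuses a network of worst-case failure ratio at most $e^{-cn/\ln n}$ with one of ratio at least $1-1/n$. If the scheme is designed for the given $n$ and $d=o(\ln n/\ln\ln n)$, it still confuses ratios $n^{-1+o(1)}$ and $1-1/n$. The exponent $-1$ is optimal and is attained with one parameter. Conversely, for Bernoulli random links and attackers who may treat paths separately, $d=\omega(\ln n)$ parameters approximate the worst-case ratio within a factor $n^{o(1)}$, up to an additive term $n^{-1+o(1)}$.

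## 1. Introduction

A control loop closed over a multi-hop network loses packets to channel noise and to attackers. Noise is usually described by a probability law, whereas an attacker is described only by a limit on how often it acts [2, 4]. A stability analysis must turn these descriptions of individual links into a statement about the whole network.

Cetinkaya, Ishii, and Hayakawa [1] do this compositionally. They attach one or two numbers to each failure process and give formulas for combining these numbers in series and in parallel. The resulting bound on the long-run failure ratio is compared with a threshold $\bar\rho$ determined by the plant. As they point out, the formulas can be conservative, and retaining more information about a subnetwork can help.

We ask how far this method can be improved. We allow any $d$ continuous parameters per subnetwork and any combination formulas, and we call such a scheme a *summary*. The topology and attack rates of the subnetwork are available in addition to the $d$ parameters. For series–parallel networks with at most $n$ data-corrupting links, each either Bernoulli or malicious, we prove the following as $n\to\infty$.

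1. Every fixed summary fails to certify stability over some network whose worst-case failure ratio is at most $e^{-cn/\ln n}$, where $c>0$ depends on the summary. The simplest rule in [1] certifies every network with ratio below $(\bar\rho/n)^n$. That rule is thus optimal among fixed summaries, up to logarithmic factors in the exponent.
2. A summary designed for the given $n$, with $d=o(\ln n/\ln\ln n)$, fails on some network with ratio at most $n^{-1+o(1)}$. One parameter suffices to certify all ratios below $\bar\rho^2/(4n)$.
3. If attackers may treat paths separately, as in [1], then $\omega(\ln n)$ parameters certify all ratios below $n^{-o(1)}$, and $\omega(\ln^3 n)$ parameters certify all ratios below $\bar\rho-o(1)$.

The second statement is the main result. Together with the third, it places the transition at $d=(\ln n)^{1+o(1)}$.

In related work, the plant-side stability condition was sharpened in [3]. Such refinements cannot remove our obstruction, because we exhibit a stable loop and an unstable loop with the same summary. Optimal probability bounds under unknown dependence go back to Hailperin [5] and, for networks, Zemel [6]. Mixtures of independent and arbitrarily dependent variables are treated in [7]. These works optimize over the whole system at once. Bottom-up approximations of distributions on series–parallel structures appear in [8, 9], and the guarantee in [8] uses representations of size polynomial in $n$. We know of no earlier lower bound that covers all continuous compositional schemes for failure ratios.

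Our approach uses three known ideas. The Borsuk–Ulam theorem limits continuous parametrizations, as in the theory of nonlinear widths [10]. Series–parallel circuits amplify small differences in probability, as shown by Moore and Shannon [11] and Valiant [12]. Random rounding to a geometric grid is the idea behind Morris's counter [13]. A single use of the Borsuk–Ulam theorem on $d+2$ scales between $1/n$ and $1$ gives a loss of only about $n^{1/(d+1)}$. The new step is an iteration that compounds these losses to $n^{1-o(1)}$. Recursively constructed indistinguishable inputs also occur, in a comparison model, in the lower bound for quantile summaries in [14].

Section 2 describes the model. Section 3 proves the lower bounds, and Section 4 constructs accurate summaries. Section 5 applies the results to the plant of [1], and Section 6 concludes. Two technical lemmas are proved in the Appendix.

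## 2. Control over Series–Parallel Multi-Hop Networks

### 2.1. Plant and network model

We consider the closed-loop system
$$x(t+1)=Ax(t)+(1-l(t))BKx(t),\qquad t=0,1,\dots,\tag{1}$$
where $l(t)=1$ if the packet sent at time $t$ is lost and $l(t)=0$ otherwise. We use two classes of binary processes from [1]:

- $l\in\Lambda_\rho$ if $\sum_{k\ge1}\mathbb P[\sum_{t<k}l(t)>\rho k]<\infty$;
- $l\in\Pi_{\kappa,w}$ if $\sum_{t<k}l(t)\le\kappa+wk$ almost surely for every $k$.

**Theorem 2.1** ([1, Theorem 2.3]). *Let $P>0$, $\beta\in(0,1)$, and $\varphi\ge1$ satisfy $(A+BK)^{\mathrm T}P(A+BK)\le\beta P$ and $A^{\mathrm T}PA\le\varphi P$. If $l\in\Lambda_\rho$ for some $\rho<\bar\rho\triangleq\ln(1/\beta)/\ln(\varphi/\beta)$, then the zero solution of (1) is almost surely asymptotically stable.*

A *network* is built from random links $R(p)$ and malicious links $M(w)$, with $p,w\in[0,1]$. The operations are series connection $G_1\vee G_2$ and parallel connection $G_1\wedge G_2$, named after their effect on failure indicators. Repeated operands denote disjoint copies, and $|G|$ is the number of links.

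A random link $e$ fails with probability $p_e$, independently across links and times. Its indicator $l^e_{\mathcal P}$ is the same for every path $\mathcal P$ through it. A malicious link $e$ has, for each such path, an indicator $l^e_{\mathcal P}\in\Pi_{\kappa,w_e}$ with some finite $\kappa$.

Attacks may be coordinated and may depend on the past. We require only that the random link states at time $t$ be independent of the history formed by their earlier values and the attacks through time $t$. With an ideal return channel, the failure indicator in (1) is
$$l_G(t)=\bigwedge_{\mathcal P}\ \bigvee_{e\in\mathcal P}l^e_{\mathcal P}(t),$$
where $\mathcal P$ ranges over the paths between the two terminals.

The *worst-case failure ratio* is
$$\rho^*(G)\triangleq\inf\{\rho\in[0,1]: l_G\in\Lambda_\rho\text{ under every attack}\}.$$
We call an attack *periodic jamming* if it is deterministic, periodic, and the same on all paths through each link. Under such an attack, $\frac1k\sum_{t<k}l_G(t)$ converges almost surely to a constant. Let $\rho_{\mathrm J}(G)$ be the supremum of these constants. The Borel–Cantelli lemma gives $\rho_{\mathrm J}(G)\le\rho^*(G)$.

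Give a malicious link length $w_e$, a working random link length $0$, and a failed random link length $\infty$. Let $D(G)$ be the resulting random distance between the terminals.

**Lemma 2.2.** *For every network, $\rho^*(G)=\mathbb E[\min\{1,D(G)\}]$.*

The proof is in the Appendix. Without random links, this is the familiar shortest-path bound under unknown dependence (cf. [5, 6]).

### 2.2. Compositional summaries

The *skeleton* of a network is its defining expression with the probabilities $p_e$ erased. It retains the topology, the link types, and all rates $w_e$.

**Definition 2.3.** Let $\sigma$ map networks to $\mathbb R^d$, $d\ge1$. Write $G\sim G'$ if $G$ and $G'$ have the same skeleton and $\sigma(G)=\sigma(G')$. We call $\sigma$ a *$d$-parameter summary* if:

- **(S1)** On each skeleton, $\sigma$ is continuous in the probabilities $p_e$.
- **(S2)** If $G_1\sim G_1'$ and $G_2\sim G_2'$, then $G_1\vee G_2\sim G_1'\vee G_2'$ and $G_1\wedge G_2\sim G_1'\wedge G_2'$.

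A *bound* based on $\sigma$ is any function $\hat\rho(G)$ of the skeleton and $\sigma(G)$. It is *valid* if $\hat\rho\ge\rho^*$.

Condition (S2) says that the parameters of a connection are determined by the skeletons and parameters of its two parts. There is no limit on computation.

**Example 2.4.** Propositions 3.2 and 4.1 of [1] start from the values $p_e$ and $w_e$. They combine values $a,b$ into $\min\{a,b\}$ in parallel and $\min\{1,a+b\}$ in series. Denote the result by $\hat\rho_0(G)$. Tables 2 and 3 of [1] improve these formulas to $ab$ and $a+b-ab$ when one operand has no malicious link. The skeleton shows which case applies, so both schemes are one-parameter summaries.

## 3. Networks That a Summary Cannot Distinguish

Fix a $d$-parameter summary. We construct networks $G\sim G'$ with $\rho^*(G)$ small and $\rho_{\mathrm J}(G')$ close to one. Any bound that is valid even against periodic jamming alone must then satisfy
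$$\hat\rho(G)=\hat\rho(G')\ge\rho_{\mathrm J}(G').$$

### 3.1. Indistinguishable pairs

**Definition 3.1.** We write $G\in\mathsf{Safe}(v,x)$ if $\mathbb P[D(G)>v]\le x$.

For $u>0$, we write $G\in\mathsf{Jam}(u,y)$ if there is a step function $J$ from $[0,u)$ to sets of malicious links, called a *schedule*, with two properties:

- Each link $e$ lies in $J(s)$ for a set of $s$ of measure at most $w_e$.
- For every $s$, removing $J(s)$ and the failed random links disconnects the terminals with probability at least $y$.

For example, $M(w)\in\mathsf{Safe}(w,0)\cap\mathsf{Jam}(w,1)$ for $w>0$. Also, $R(p)\in\mathsf{Safe}(v,p)\cap\mathsf{Jam}(u,p)$ for all $v\ge0$ and $u>0$.

**Lemma 3.2.**

1. *If $G_i\in\mathsf{Safe}(v_i,x_i)$, then $G_1\wedge G_2\in\mathsf{Safe}(\max_i v_i,x_1x_2)$ and $G_1\vee G_2\in\mathsf{Safe}(v_1+v_2,x_1+x_2-x_1x_2)$.*
2. *If $G_i\in\mathsf{Jam}(u,y_i)$, then $G_1\wedge G_2\in\mathsf{Jam}(u,y_1y_2)$ and $G_1\vee G_2\in\mathsf{Jam}(u,y_1+y_2-y_1y_2)$.*
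3. *If $G_i\in\mathsf{Jam}(u_i,y)$, then $G_1\vee G_2\in\mathsf{Jam}(u_1+u_2,y)$.*
4. *If $G\in\mathsf{Safe}(v,x)$, then $\rho^*(G)\le v+x$. If $G\in\mathsf{Jam}(1,y)$, then $\rho_{\mathrm J}(G)\ge y$.*

*Proof.* The distances $D(G_1)$ and $D(G_2)$ are independent and combine by minimum or sum, which gives part 1. Running two schedules simultaneously gives part 2, and running them consecutively gives part 3.

The first claim of part 4 follows from Lemma 2.2. For the second, divide $[0,1)$ into $Q$ equal slots and repeat them with period $Q$. In each slot on which $J$ is constant, jam the links of $J$. In the other slots, jam nothing. Link $e$ is jammed at most $Qw_e$ times per period, and the number of unused slots is bounded independently of $Q$. Now let $Q\to\infty$. ∎

A *$(v,u,\delta)$-pair of size $S$* consists of networks $G,G'$ with at most $S$ links each such that
$$G\sim G',\qquad G\in\mathsf{Safe}(v,\delta),\qquad G'\in\mathsf{Jam}(u,1-\delta).$$
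This property persists when $v$, $\delta$, or $S$ is increased, or $u$ is decreased. Two copies of $M(w)$ form a $(w,w,0)$-pair of size $1$.

By (S2) and Lemma 3.2, connecting $m\le1/\delta$ copies in series turns a $(v,u,\delta)$-pair of size $S$ into
$$\text{an }(mv,mu,m\delta)\text{-pair of size }mS.\tag{2}$$
This operation leaves $u/v$ unchanged. To increase that ratio we need the following form of Valiant's amplification [12], which is proved in the Appendix. Let $x_*\triangleq(\sqrt5-1)/2$.

**Lemma 3.3.** *Let $\alpha\in(0,1/4]$, $\delta\in(0,1/2]$, and $F\triangleq16\alpha^{-15}\log_2^2(1/\delta)$. Suppose that $G\sim G'$, $G\in\mathsf{Safe}(v,x_*-\alpha)$, and $G'\in\mathsf{Jam}(u,x_*+\alpha)$. Then there is an $(Fv,u,\delta)$-pair of size $F|G|$.*

The next lemma is the only place where (S1) is used. Define
$$\gamma\triangleq\frac1{6(d+1)},\qquad \delta_0\triangleq\frac{\gamma}{2(d+1)},\qquad H(d,\delta)\triangleq32(d+2)\Big(\frac4\gamma\Big)^{15}\log_2^2\frac1\delta.$$

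**Lemma 3.4.** *Let $v_0\le\dots\le v_L$ and $u_0\le\dots\le u_L$, and suppose that a $(v_i,u_i,\delta_0)$-pair of size $S$ exists for each $i$. Let $\delta\in(0,1/2]$ and $H=H(d,\delta)$. Then $\{0,\dots,L\}$ can be partitioned into at most $d+1$ intervals so that each interval $\{a,\dots,b\}$ has an $(Hv_a,u_b,\delta)$-pair of size $HS$.*

*Proof.* Call $(a,b)$ *good* if such a pair exists. Every $(a,a)$ is good, by Lemma 3.3 with $\alpha=\gamma/4$.

Set $i_0=0$. As long as possible, let $i_{j+1}$ be the least $b>i_j$ for which $(i_j,b)$ is not good. The $i_j$ are the left endpoints of a partition into good intervals. It suffices to show that $i_{d+1}$ does not exist. Suppose that it does, and let $(G_j,G_j')$ be the given pair with index $i_j$, for $0\le j\le d+1$.

For $z=(z_0,\dots,z_d)\in[-1,1]^{d+1}$, put
$$c_j=1-(2j+1)\gamma,\qquad q_j(z)=c_j+\gamma z_j,\qquad q_{-1}(z)=1.$$
Then $1\ge q_0(z)\ge\dots\ge q_d(z)\ge2/3$. With a fixed bracketing, define
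$$X(z)=G_{d+1}\wedge\bigwedge_{j=0}^d\Big(G_j\vee R\big(q_j(z)/q_{j-1}(z)\big)\Big).$$
Call the new random links *gates*. Gates $0,\dots,j$ all fail with probability $q_j(z)$. Define $X'(z)$ in the same way from the networks $G_j'$. By (S2), $X(z)\sim X'(z)$ for every $z$.

The Borsuk–Ulam theorem [15] states that every continuous map from the $d$-sphere to $\mathbb R^d$ agrees at some pair of antipodal points. Apply it to $z\mapsto\sigma(X(z))$ on the boundary of the cube. We obtain a boundary point $z$ with
$$X(z)\sim X(-z)\sim X'(-z).$$
After exchanging $z$ and $-z$ if necessary, we have $z_j=-1$ for some $j$.

If the first working gate of $X(z)$ has index $r\le j$, then $D(X(z))\le D(G_r)$. The latter distance is independent of the gates and exceeds $v_{i_j}$ with probability at most $\delta_0$. Hence
$$\mathbb P[D(X(z))>v_{i_j}]\le q_j(z)+\delta_0\le c_j-\gamma/2.\tag{3}$$

In $X'(-z)$, run the schedules of $G'_{j+1},\dots,G'_{d+1}$ simultaneously on $[0,u_{i_{j+1}})$. The terminals are disconnected whenever all these networks and gates $0,\dots,j$ fail. This has probability at least
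$$q_j(-z)-(d+1)\delta_0=c_j+\gamma/2.\tag{4}$$

Now connect each of $X(z)$ and $X'(-z)$ in parallel with $R(x_*/c_j)$, noting that $1/2<x_*/c_j<1$. The resulting networks are equivalent and have at most $2(d+2)S$ links. By (3) and (4), they belong respectively to
$$\mathsf{Safe}(v_{i_j},x_*-\gamma/4)\quad\text{and}\quad\mathsf{Jam}(u_{i_{j+1}},x_*+\gamma/4).$$
Lemma 3.3 shows that $(i_j,i_{j+1})$ is good, which is a contradiction. ∎

Thus a summary with $d$ parameters can separate a chain of attack scales in at most $d$ places.

### 3.2. Fixed summaries

We first treat a summary that is chosen once and used for networks of all sizes, as in [1].

**Theorem 3.5.** *For every summary there is $c>0$ such that, for all sufficiently large $n$, there are networks $G\sim G'$ with at most $n$ links and*
$$\rho^*(G)\le e^{-cn/\ln n},\qquad \rho_{\mathrm J}(G')\ge1-1/n.$$

*Proof.* Let $H=H(d,1/8)$. We claim that for some $u\in(0,1]$, a $(v,u,1/8)$-pair of size $H$ exists for every $v>0$.

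Suppose not. Starting from $w_{d+1}=1$, choose $w_j\in(0,w_{j+1}]$ for $j=d,\dots,0$ so small that no $(Hw_j,w_{j+1},1/8)$-pair of size $H$ exists. Apply Lemma 3.4 to the $d+2$ pairs $(M(w_j),M(w_j))$. Some interval contains two consecutive indices, which contradicts the choice of the $w_j$. This proves the claim.

Apply Lemma 3.3 with $\alpha=1/4$ and $\delta=n^{-3}$, and then apply (2) with $\lceil1/u\rceil$ copies. For large $n$ and every $v>0$, we obtain a $(v,1,n^{-2})$-pair of size $S=C_\sigma\ln^2n$. Here $C_\sigma$ depends only on the summary.

Finally, connect $m=\lfloor n/S\rfloor$ copies in parallel and take $v=n^{-2m}$. Lemma 3.2 gives $\rho^*(G)\le2n^{-2m}$ and $\rho_{\mathrm J}(G')\ge(1-n^{-2})^m\ge1-1/n$. ∎

The elementary bound $\hat\rho_0$ of Example 2.4 nearly meets this limit.

**Proposition 3.6.** *If $|G|\le n$, then $\rho^*(G)\le\hat\rho_0(G)\le n\,\rho^*(G)^{1/n}$.*

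*Proof.* The quantity $\hat\rho_0(G)$ is the least sum of the values $p_e$ and $w_e$ along a path, truncated at $1$. Each such sum is the expectation of the sum of the truncated link lengths, so Lemma 2.2 gives the first inequality.

Put $\tau=\hat\rho_0(G)/n$. Every path has a link with value at least $\tau$. Let $r$ be the number of random links with $p_e\ge\tau$. They all fail with probability at least $\tau^r$. In that event $D(G)\ge\tau$, and $D(G)=\infty$ if $r=n$. Hence $\rho^*(G)\ge\tau^n$. ∎

### 3.3. Summaries designed for a given network size

If $n$ is known in advance, a summary can concentrate on the attack rates that matter at that size. One parameter then does much better than Theorem 3.5 allows.

**Proposition 3.7.** *For every $\tau\in(0,1]$ and $n$, there is a bound based on a one-parameter summary such that $\rho^*(G)\le\hat\rho(G)\le\rho^*(G)/\tau+n\tau$ whenever $|G|\le n$.*

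*Proof.* Remove all malicious links with $w_e>\tau$ and all failed random links. Let $\sigma(G)$ be the probability that the terminals are then disconnected. It combines by $ab$ and $a+b-ab$, so it is a summary. Disconnection implies $D(G)>\tau$, while connection implies $D(G)\le n\tau$. By Lemma 2.2,
$$\tau\sigma(G)\le\rho^*(G)\le\sigma(G)+n\tau.$$
Take $\hat\rho=\sigma+n\tau$. ∎

With $\tau=\bar\rho/(2n)$, this bound certifies every network with $\rho^*<\bar\rho^2/(4n)$. Our main theorem shows that $o(\ln n/\ln\ln n)$ parameters cannot improve the exponent of $n$.

**Theorem 3.8.** *There are absolute constants $C,n_0$ with the following property. For all $n\ge n_0$ and $d\ge1$, every $d$-parameter summary admits networks $G\sim G'$ with at most $n$ links and*
$$\rho^*(G)\le n^{-1+C(d\ln\ln n/\ln n)^{1/3}},\qquad \rho_{\mathrm J}(G')\ge1-1/n.$$

*Proof.* We alternate the series operation (2) with Lemma 3.4, working on many scales at once.

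*Step 1: Parameters.* If $d>\ln n$, the choice $G=G'=M(1)$ suffices. Assume $d\le\ln n$, and put
$$\delta=n^{-3},\qquad H=H(d,\delta),\qquad \theta=(d\ln H/\ln n)^{1/3}.$$
Since $\ln H=O(\ln\ln n)$, it is enough to achieve $\rho^*(G)\le n^{-1+10\theta}$. We may assume $\theta\le1/10$, since otherwise $M(1)$ again suffices.

Let $L=\lceil d/\theta\rceil$ and $m=\lceil H^{1/\theta}\rceil$. Let $T$ be the largest integer with $H(Hm)^T\le n$, and put $w=m^{-(1-\theta)T}$. We have
$$H=n^{\theta^3/d},\qquad m\le n^{2\theta^2/d},\qquad L\le2d/\theta,\qquad H^T\le m^{\theta T}\le n^\theta.$$
The maximality of $T$ gives
$$m^T>\frac n{H^{T+2}m}\ge n^{1-\theta-2\theta^3-2\theta^2}\ge n^{1-2\theta}.$$
Consequently,
$$H^{T+1}\le n^{2\theta},\qquad m^L\le n^{4\theta},\qquad w\le n^{-1+3\theta}.\tag{5}$$
In particular, $m^Lw\le1$. Moreover, $m\delta\le n^{-2}\le\delta_0$ when $n_0$ is large.

*Step 2: Iteration.* For $t=0,\dots,T$, we construct a nondecreasing function $U_t:\{0,\dots,L\}\to\mathbb Z$ such that:

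- (i) $U_t$ takes at most $d+1$ values;
- (ii) for each $i$, there is an $(H^{t+1}m^iw,\ m^{U_t(i)}w,\ \delta)$-pair of size $H(Hm)^t$;
- (iii) $\sum_{i=1}^L(U_t(i)-i)\ge t(L-d)$.

For $t=0$, apply Lemma 3.4 to the pairs $(M(m^iw),M(m^iw))$. Let $U_0(i)$ be the right endpoint of the interval containing $i$. Then (i)–(iii) hold.

Given $U_t$, define the nondecreasing function
$$V(0)=U_t(0),\qquad V(i)=\max\{U_t(i),\,U_t(i-1)+1\}\quad(i\ge1).$$
For each $i$ there is an $(H^{t+1}m^iw,m^{V(i)}w,\delta_0)$-pair of size $mH(Hm)^t$. Indeed, we either keep the pair with index $i$ or apply (2) to the pair with index $i-1$.

Apply Lemma 3.4 to these pairs. Set $U_{t+1}(i)=V(b)$, where $b$ is the right endpoint of the interval containing $i$. This gives (i) and (ii), as well as $U_{t+1}\ge V\ge U_t$.

Since $U_t$ is nondecreasing with at most $d+1$ values, we have $U_t(i)=U_t(i-1)$ for at least $L-d$ indices $i\ge1$. At each such index, $V(i)=U_t(i)+1$. Therefore the sum in (iii) increases by at least $L-d$.

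*Step 3: Choice of a scale.* By (iii), some $i$ satisfies
$$U_T(i)\ge T(1-d/L)\ge(1-\theta)T.$$
For this index, $m^{U_T(i)}w\ge1$, while (5) gives $H^{T+1}m^iw\le n^{-1+9\theta}$. We thus have an $(n^{-1+9\theta},1,n^{-3})$-pair of size $n$. Since $n^\theta\ge H\ge2$, Lemma 3.2 yields $\rho^*(G)\le n^{-1+10\theta}$ and $\rho_{\mathrm J}(G')\ge1-n^{-3}$. ∎

In each round the summary can hold back at most $d$ of the $L$ scales. It may choose different scales each time, but some scale advances in almost every round.

**Remark 3.9.** Some restriction such as (S1) is necessary, because one real number can encode all the $p_e$ by interleaving their digits. Theorems 3.5 and 3.8 also hold for discontinuous summaries of $d$ bits, meaning that $\sigma$ takes at most $2^d$ values on each skeleton. In Lemma 3.4, the pigeonhole principle then gives distinct $z,z'\in\{-1,1\}^{d+1}$ with $X(z)\sim X(z')$. We order them so that $z_j=-1$ and $z'_j=1$ for some $j$, and use $z'$ in place of $-z$.

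## 4. Summaries with More Than Logarithmically Many Parameters

We now show that slightly more parameters remove the polynomial loss. The summary is the distribution of a randomly rounded version of $D(G)$. The rounding preserves a negative moment, which lets us control the error regardless of the depth of the network.

**Theorem 4.1.** *Let $n\ge2$, $\nu\ge1$, and $d=\lceil2\nu^2\log_2n\rceil$. There is a bound based on a $d$-parameter summary such that, whenever $|G|\le n$,*
$$\rho^*(G)\le\hat\rho(G)\le(2n)^{3/\nu}\big(\rho^*(G)+1/n\big).$$

*Proof.* Use the grid $\{2^{-j/\nu^2}:0\le j\le d\}$, whose least point $\eta$ satisfies $\eta\le n^{-2}$. For $x\in[\eta,1]$, let $a$ be the largest grid point not exceeding $x$. If $x=a$, put $\mathrm{rd}(x)=a$. Otherwise, let $b$ be the next grid point, and choose $\mathrm{rd}(x)\in\{a,b\}$ with
$$\mathbb P[\mathrm{rd}(x)=b]=\frac{a^{-\nu}-x^{-\nu}}{a^{-\nu}-b^{-\nu}}\le\Big(\frac ba\Big)^{\nu+1}\frac{x-a}{b-a}.$$
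The inequality follows from the mean value theorem. With $\lambda=2^{2/\nu}$, we obtain
$$\mathbb E[\mathrm{rd}(x)^{-\nu}]=x^{-\nu},\qquad \mathbb E[\mathrm{rd}(x)]\le a+\lambda(x-a).\tag{6}$$

Clip every link length to $[\eta,1]$, and let $D^+(G)$ be the resulting distance truncated at $1$. It combines by $\min\{x,y\}$ in parallel and $\min\{1,x+y\}$ in series. For $|G|\le n$,
$$\min\{1,D(G)\}\le D^+(G)\le\min\{1,D(G)\}+1/n.\tag{7}$$

Define $Y=\mathrm{rd}(D^+)$ for a single link. Writing $Y_i=Y(G_i)$, set
$$Y(G_1\wedge G_2)=\min\{Y_1,Y_2\},\qquad Y(G_1\vee G_2)=\mathrm{rd}(\min\{1,Y_1+Y_2\}),$$
with fresh randomness in each rounding. Let $\sigma(G)$ be the distribution of $Y(G)$, which is specified by $d$ numbers. It is polynomial in the $p_e$ and is determined by the distributions of the two independent operands. Thus $\sigma$ is a summary.

Let $\mathbb E'$ denote expectation conditional on the link states. We prove by induction that
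$$\mathbb E'[(D^+/Y)^\nu]\le2|G|-1,\qquad \mathbb E'[Y]\le(2|G|)^{2/\nu}D^+.\tag{8}$$
For a single link, both inequalities follow from (6).

For either connection, the ratio $D^+/Y$ before the final rounding is at most $\max\{1,D_1^+/Y_1,D_2^+/Y_2\}$. By (6), the rounding preserves its $\nu$th moment. This moment is therefore at most $1+(2|G_1|-1)+(2|G_2|-1)$, which proves the first inequality.

The second inequality is immediate for a parallel connection. For a series connection, assume by symmetry that $|G_2|\le|G_1|$. Since $Y_1$ is a grid point, we have $a\ge Y_1$ in (6). Hence
$$\mathbb E'[Y]\le\mathbb E'[Y_1]+\lambda\mathbb E'[Y_2]\le(2|G_1|)^{2/\nu}D_1^++(4|G_2|)^{2/\nu}D_2^+\le(2|G|)^{2/\nu}(D_1^++D_2^+).$$
Together with $Y\le1$, this completes the induction.

Jensen's inequality and (8) now give
$$D^+\le(2n)^{1/\nu}\,\mathbb E'[Y]\le(2n)^{3/\nu}D^+.$$
Set $\hat\rho(G)=(2n)^{1/\nu}\mathbb E[Y(G)]$, take expectations, and apply (7) and Lemma 2.2. ∎

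In particular, for $\varepsilon\in(0,1]$, a summary with $O(\varepsilon^{-2}\ln^3n)$ parameters achieves $\rho^*\le\hat\rho\le(1+\varepsilon)(\rho^*+1/n)$.

To compare the upper and lower bounds, fix $\bar\rho\in(0,1)$ and consider networks with at most $n$ links. Let $r(n,d)$ be the supremum of those $r$ for which some valid $d$-parameter bound satisfies $\hat\rho(G)<\bar\rho$ whenever $\rho^*(G)\le r$.

**Corollary 4.2.** *As $n\to\infty$, the following hold.*

| Number of parameters | Certifiable failure ratio $r(n,d)$ |
|---|---|
| $1\le d=o(\ln n/\ln\ln n)$ | $n^{-1+o(1)}$ |
| $d=\omega(\ln n)$ | $n^{-o(1)}$ |
| $d=\omega(\ln^3n)$ | $\bar\rho-o(1)$ |

*Proof.* The first row follows from Proposition 3.7 and Theorem 3.8. For the others, take $\nu=\sqrt{d/(2\log_2n)}$ in Theorem 4.1. This gives $r(n,d)\ge\bar\rho(2n)^{-3/\nu}-1/n$. The link $M(\bar\rho)$ shows that $r(n,d)\le\bar\rho$. ∎

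## 5. Illustrative Example

The plant in [1, Section 5] has
$$A=\begin{bmatrix}1&0.1\\-0.5&1.1\end{bmatrix},\qquad B=\begin{bmatrix}0.1\\1.2\end{bmatrix},\qquad K=\begin{bmatrix}-2.9012&-0.9411\end{bmatrix}.$$
It is reported there that Theorem 2.1 applies for $\rho<0.411$.

We first give a small pair that the refined rules of Example 2.4 cannot distinguish. To the network
$$W(p,q)=\big(M(1/2)\wedge R(q)\big)\vee R(p)$$
they assign the value $p+(1-p)q/2$. Hence $W(1/2,0)\sim W(0,1)$.

Form $G$ from two blocks in series, each consisting of eight parallel copies of $W(1/2,0)$. Form $G'$ in the same way from $W(0,1)$. Both networks have 48 links and receive the bound $1$. By Lemma 2.2,
$$\rho^*(G)=1-(1-2^{-8})^2<0.008,$$
so the loop over $G$ is stable under every attack. In $G'$, jamming the two blocks alternately destroys every packet.

An additional parameter could separate this pair, but Theorems 3.5 and 3.8 would then supply other pairs. Those pairs also differ in actual stability. We have $\det A=1.15$ and $\det(A+BK)=0.002637$. If the long-run failure ratio is $\rho$, the determinant of the state transition matrix therefore has exponential growth rate
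$$\rho\ln1.15+(1-\rho)\ln0.002637,$$
which is positive for $\rho\ge0.98$.

For large $n$ and $d=o(\ln n/\ln\ln n)$, every $d$-parameter summary thus admits networks $G\sim G'$ with opposite behavior. The loop over $G$ is almost surely asymptotically stable under every attack, while periodic jamming destabilizes the loop over $G'$. No correct stability test that sees only the skeleton and the summary can accept $G$, whatever condition on the plant it uses.

## 6. Conclusion

We have shown that continuous compositional bounds with $o(\ln n/\ln\ln n)$ parameters can lose a factor $n^{1-o(1)}$, and that fixed summaries can lose a nearly exponential factor. These limits apply to every such scheme whose model includes Bernoulli links and periodic jamming. They do not apply to global methods, such as sampling the expectation in Lemma 2.2. For the series–parallel model of Section 2, $\omega(\ln n)$ parameters suffice to certify all ratios below $n^{-o(1)}$.

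Two questions remain open. We have not determined the exponent of $r(n,d)$ for $d$ between $\ln n/\ln\ln n$ and $\ln n$. Also, Theorem 4.1 is accurate relative to $\rho^*$, and we do not know how many parameters are needed to approximate the smaller ratio $\rho_{\mathrm J}$.

## Appendix A. Proofs of Lemmas 2.2 and 3.3

*Proof of Lemma 2.2.* Put $\mu=\mathbb E[\min\{1,D(G)\}]$. For each joint state $s$ of the random links, let $\pi_s$ be its probability and $D_s$ the corresponding distance.

If $D_s<1$, fix a shortest path, and let $a_s(t)$ indicate an attack on that path at time $t$. Otherwise set $a_s(t)=1$. In both cases, almost surely,
$$\sum_{t<k}a_s(t)\le|G|\kappa+k\min\{1,D_s\}.$$
If $s(t)$ is the state at time $t$, then $l_G(t)\le a_{s(t)}(t)$. By the independence requirement in Section 2.1, the variables
$$\xi(t)=a_{s(t)}(t)-\sum_s\pi_sa_s(t)$$
are martingale differences bounded by $1$ in absolute value. The Azuma–Hoeffding inequality gives, for $\varepsilon>0$,
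$$\mathbb P\Big[\sum_{t<k}l_G(t)>|G|\kappa+(\mu+\varepsilon)k\Big]\le\mathbb P\Big[\sum_{t<k}\xi(t)>\varepsilon k\Big]\le e^{-\varepsilon^2k/2}.$$
Thus $l_G\in\Lambda_\rho$ for all $\rho\in(\mu,1]$, and so $\rho^*(G)\le\mu$.

For the converse, use an attack with period $Q$. On each path separately, the malicious links take turns from the start of the period. Link $e$ corrupts $\lfloor Qw_e\rfloor$ consecutive slots, stopping if the period ends. Its indicator belongs to $\Pi_{Q,w_e}$.

Every path that survives state $s$ is then corrupted in an initial run of at least $Q\min\{1,D_s\}-|G|$ slots. By the strong law of large numbers, the long-run failure ratio is at least $\mu-|G|/Q$. The Borel–Cantelli lemma gives $\rho^*(G)\ge\mu-|G|/Q$. Now let $Q\to\infty$. ∎

*Proof of Lemma 3.3.* Replace each network $X$ by $(X\wedge X)\vee(X\wedge X)$. This preserves equivalence and multiplies the size by $4$. With $g(x)=2x^2-x^4$, Lemma 3.2 shows that it maps $\mathsf{Safe}(v,x)$ into $\mathsf{Safe}(2v,g(x))$ and $\mathsf{Jam}(u,y)$ into $\mathsf{Jam}(u,g(y))$.

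The function $g$ maps $[0,1]$ into itself, and
$$g(x)-x_*=(x-x_*)\big(1+x(1-x)(x+1+x_*)\big).$$
The last factor is at least $1$ on $[0,1]$ and exceeds $1.1$ on $[1/8,7/8]$. Therefore, after $h_1=\lceil\ln(1/\alpha)/\ln1.1\rceil$ iterations, the orbits of $x_*-\alpha$ and $x_*+\alpha$ are within $1/8$ of $0$ and $1$, respectively.

We have $g(x)\le4x^2$ and $1-g(x)\le4(1-x)^2$. After $j$ further iterations, both orbits are thus within $2^{-2^j}$ of their limits. Hence $h_2=\lceil\log_2\log_2(1/\delta)\rceil$ further iterations give error at most $\delta$.

Since $\ln4/\ln1.1<15$, both the size and $v$ are multiplied by at most $4^{h_1+h_2}\le16\alpha^{-15}\log_2^2(1/\delta)$. ∎

## References

[1] A. Cetinkaya, H. Ishii, and T. Hayakawa, "A probabilistic characterization of random and malicious communication failures in multi-hop networked control," *SIAM J. Control Optim.*, vol. 56, 2018. arXiv:1711.06855.

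[2] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Networked control under random and malicious packet losses," *IEEE Trans. Automat. Control*, vol. 62, 2017.

[3] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Analysis of stochastic switched systems with application to networked control under jamming attacks," *IEEE Trans. Automat. Control*, vol. 64, 2019.

[4] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Automat. Control*, vol. 60, 2015.

[5] T. Hailperin, "Best possible inequalities for the probability of a logical function of events," *Amer. Math. Monthly*, vol. 72, 1965.

[6] E. Zemel, "Polynomial algorithms for estimating network reliability," *Networks*, vol. 12, 1982.

[7] D. Padmanabhan, S. D. Ahipasaoglu, A. Ramachandra, and K. Natarajan, "Extremal probability bounds in combinatorial optimization," arXiv:2109.01591.

[8] L. Cohen, S. E. Shimony, and G. Weiss, "Estimating the probability of meeting a deadline in hierarchical plans," in *Proc. IJCAI*, 2015. arXiv:1503.01327.

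[9] L. Carnevali, M. Paolieri, R. Reali, and E. Vicario, "Compositional safe approximation of response time probability density function of complex workflows," *ACM Trans. Model. Comput. Simul.*, 2023.

[10] R. A. DeVore, R. Howard, and C. Micchelli, "Optimal nonlinear approximation," *Manuscripta Math.*, vol. 63, 1989.

[11] E. F. Moore and C. E. Shannon, "Reliable circuits using less reliable relays," *J. Franklin Inst.*, vol. 262, 1956.

[12] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, 1984.

[13] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, 1978.

[14] G. Cormode and P. Veselý, "A tight lower bound for comparison-based quantile summaries," arXiv:1905.03838.

[15] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.
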